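# Bursts Set the Limits: Sharp Thresholds for Spectral Clustering in CHIP Networks of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The Community Hawkes Independent Pairs (CHIP) model is fitted by applying spectral clustering to a matrix of event counts. We determine the error of this procedure when each of the $n$ nodes has order $\log n$ events. We treat undirected assortative networks with a fixed number of equal blocks, observed for a time $T\gg\log n$, with exact k-means applied to the unnormalized eigenvector rows. Below an explicit threshold, set by the largest burst, the procedure puts almost every node in one cluster. This refutes the consistency claimed for CHIP at this sparsity. Above the threshold, the error rate is $n^{-\gamma+o(1)}$ if $\gamma<1$ and zero if $\gamma>1$, with high probability, where $\gamma$ solves an explicit minimization over *two* nodes. The exponent $\gamma$ can be strictly smaller than that of the single-node oracle vote, which governs spectral clustering in Bernoulli block models. The proof uses an entrywise eigenvector expansion that is nonlinear in the largest counts.

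## 1 Introduction

Messages, calls and trades arrive in bursts, because one event between two parties tends to prompt another. Arastuie, Paul and Xu [1] capture this in the CHIP model, where each node pair carries an independent Hawkes process whose parameters depend on the communities of the two nodes. They estimate the communities by spectral clustering on the count matrix $N$.

Their Theorem 1 bounds the misclustering rate $r$, and they state that it covers baseline rates as small as $\log n/(nT)$. At that sparsity the bound reads $r\lesssim k^2/\log n$ for $k$ blocks. We ask how far this guarantee can be improved. The answer depends on the upper tail of the burst size, which does not appear in the bound.

Working in the simplified model of [1] at this sparsity (Section 3), we obtain four results.

1. We find the sharp threshold for consistency. Below it, spectral clustering does no better than guessing.
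2. Above it, we give an entrywise expansion of the leading eigenspace.
3. We prove matching lower and upper bounds on the error exponent, and so obtain the threshold for exact recovery.
4. We exhibit parameters where the oracle vote labels every node correctly while spectral clustering, although consistent, makes polynomially many errors. We exhibit others where spectral clustering jumps from guessing to exact recovery at a single density.

## 2 Background

### 2.1 Hawkes Processes

A Hawkes process with baseline $\mu$ and kernel $\alpha e^{-\beta t}$, started empty, has a cluster representation [2]. Immigrants arrive at rate $\mu$. Each event has a Poisson number of children with mean $m=\alpha/\beta$, born after independent exponential delays of rate $\beta$. We call an immigrant together with its descendants a *burst*. For $0<m<1$, its size has the Borel law
$$
p(x)=\frac{e^{-mx}(mx)^{x-1}}{x!}=\frac{e^{-I(m)x}}{m}\cdot\frac{e^{-x}x^{x-1}}{x!},\qquad I(m)=m-1-\log m. \tag{1}
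$$
The last factor sums to one over $x\ge1$ and has order $x^{-3/2}$. Thus $G(\theta)=\sum_xp(x)e^{\theta x}$ is finite exactly when $\theta\le I(m)$. At that endpoint it equals $1/m$ and has infinite slope.

### 2.2 The Stochastic Block Model

In a labeled stochastic block model, each pair receives an independent label from a fixed finite set. Suppose there are $k$ equal blocks, and each nonzero label $x$ has probability asymptotic to $u_x\log n/n$ within blocks and $u'_x\log n/n$ between blocks, with $u_x,u_x'>0$. Then exact recovery is possible if
$$
\sum_x\big(\sqrt{u_x}-\sqrt{u'_x}\big)^2>k, \tag{2}
$$
as shown by Jog and Loh [3] and extended by Yun and Proutiere [4]. We use this fact only as a benchmark in Section 5.

### 2.3 Related Work

Zhao et al. [5] extend the upper bound of [1] to dependent node pairs and finite $T$, using a quantitative Gaussian approximation of the counts. In our regime almost all counts are zero, and their law is far from Gaussian.

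The closest sharp results concern bounded entries. For two Bernoulli blocks, Abbe et al. [6] show that the second eigenvector is entrywise close to a multiple of the adjacency matrix applied to the true labels. Spectral clustering then behaves like an oracle that knows all other labels and takes a vote among neighbors. Zhang [7] finds the exact error exponent for several blocks, and it is again that of a single-node oracle. Dhara et al. [8] show that spectral methods can be suboptimal in censored block models, but the linear approximation remains valid there. We borrow the leave-one-out method from [6] and show that the approximation itself breaks down for Hawkes counts.

It is known that a few large entries can determine the top eigenvalues of a random matrix. See Soshnikov [9] for power-law entries, and Ganguly, Hiesmayr and Nam [10] for Weibull weights at constant degree. This mechanism underlies our first theorem. Gallagher et al. [11] compare transformations of edge weights through central limit theorems for the embedding.

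## 3 The Sparse CHIP Model

Fix $k\ge2$, write $\ell=\log n$, and divide the nodes into blocks $V_1,\dots,V_k$ of size $n/k$. An unordered pair of distinct nodes has type $\kappa=1$ if it lies within a block and type $\kappa=2$ otherwise. Pairs carry independent Hawkes processes on $[0,T]$ with parameters $(\mu_\kappa,\alpha_\kappa,\beta_\kappa)$. The symmetric matrix $N$ records their event counts and has zero diagonal.

All results assume that
$$
\mu_\kappa T=d_\kappa\,\frac{\ell}{n},\qquad \frac T\ell\to\infty,\qquad \lambda:=\frac1k\Big(\frac{d_1}{1-m_1}-\frac{d_2}{1-m_2}\Big)>0,
$$
where $d_\kappa>0$, $\beta_\kappa>0$ and $m_\kappa=\alpha_\kappa/\beta_\kappa\in(0,1)$ are fixed. This scaling is the first sparse example in the supplement of [1].

We write $p_\kappa,G_\kappa,I_\kappa$ for the quantities of Section 2.1 at $m=m_\kappa$, and set $I=\min(I_1,I_2)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

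### 3.1 Estimation Procedure

We study the undirected procedure analyzed in [1]. Let $\hat U$ contain orthonormal eigenvectors for the $k$ eigenvalues of $N$ that are largest in absolute value. The proofs are unchanged if the eigenvalues are ordered algebraically. The estimate is any partition minimizing the k-means objective on the rows of $\hat U$.

The error rate $r$ is the fraction of mislabeled nodes, minimized over permutations of the labels. Let $\hat P=\hat U\hat U^\top$.

## 4 Theoretical Analysis of Spectral Clustering

Proofs are given in Appendix A.

### 4.1 The Consistency Threshold

The eigenvalue that carries the communities is about $\lambda\ell$. By (1), the largest count in the network is about $\ell/I$. The outcome depends on which is larger.

**Theorem 1.** *If $\lambda I<1$, then w.h.p. one estimated cluster contains $n-o(n)$ nodes. In particular, $r\to1-1/k$ in probability.*

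The bound $r\lesssim k^2/\log n$ of [1] is therefore false in this range, however fast $T$ grows. Its proof replaces each count by a Gaussian variable. That step is not justified when $\mu T\to0$, and it discards the exponential tail of a burst. Theorem 1 does not concern the regime of fixed $\mu$.

### 4.2 Analysis of Estimated Eigenvectors

For blocks $a\ne b$, let $v=v^{ab}=\mathbf 1_{V_a}-\mathbf 1_{V_b}$. Given $\delta>0$, call a pair *heavy* if its count exceeds $\delta\ell$. Write $N=H+L$, where $H$ keeps the heavy counts and $L$ keeps the rest.

**Theorem 2.** *Suppose $\lambda I>1$. For every $\varepsilon>0$ and every sufficiently small fixed $\delta>0$, w.h.p.*
$$
\big\|\hat Pv-(\lambda\ell\,\mathrm{Id}-H)^{-1}Lv\big\|_\infty\le\varepsilon .
$$

When $H=0$, this is the linear approximation $Nv/(\lambda\ell)$ of [6]. In general, a heavy pair passes to each endpoint the other endpoint's *estimated* coordinate, including its error.

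### 4.3 Analysis of Estimated Community Assignments

Define
$$
\Lambda(\theta)=\frac{d_1}{k}\big(G_1(\theta)-1\big)+\frac{d_2}{k}\big(G_2(-\theta)-1\big),\qquad J(s)=\max_{-I_2\le\theta\le I_1}\{\theta s-\Lambda(\theta)\}.
$$
The function $J$ is convex and Lipschitz, and it vanishes only at $\Lambda'(0)=\lambda$. It is the large deviation rate of the vote $(Nv)_i/\ell$ of a node $i\in V_a$. Set
$$
\gamma=\min_{w\ge0,\ y\ge0}\big\{J(wy)+I_2w+J(\lambda y)\big\}. \tag{3}
$$
The minimum is attained and is positive.

**Theorem 3.** *Suppose $\lambda I>1$. Then $r\to0$ in probability, and:*

*(a) if $\gamma>1$, then $r=0$ w.h.p.;*

*(b) if $\gamma<1$, then for every $\varepsilon>0$, w.h.p. $n^{-\gamma-\varepsilon}\le r\le n^{-\gamma+\varepsilon}$.*

Above the consistency threshold, the rate $1/\log n$ thus improves to a power of $n$, and part (b) shows that no further improvement of the exponent is possible.

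Formula (3) describes the cheapest way to mislabel a node. Its ordinary neighbors give it a vote of $wy\ell$, at cost $J(wy)$. It shares $w\ell$ events with one node of another block, at cost $I_2w$. That node has $y$ times the typical vote for its own block, at cost $J(\lambda y)$. When $y>1$, the error is caused in part by a neighbor that is unusually well connected to its own community.

## 5 Comparison with Other Estimators

The *oracle vote* knows all other labels and assigns a node to the block with which it has the most events. It errs at a given node with probability $n^{-J(0)+o(1)}$, by (6) below.

A second benchmark is
$$
\gamma_*=\frac1k\sum_{x\ge1}\Big(\sqrt{d_1p_1(x)}-\sqrt{d_2p_2(x)}\Big)^2 .
$$
Capping the counts at a large constant gives a labeled block model. By Lemma 1 and (2), exact recovery from $N$ is possible whenever $\gamma_*>1$.

**Theorem 4.**

*(a) We have $\gamma\le J(0)\le\gamma_*$, and $J(0)=\gamma_*$ if and only if $d_1/m_1=d_2/m_2$.*

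*(b) Fix $m_1=m_2$. If $d_2/d_1$ is sufficiently small, then $\gamma<J(0)<\lambda I$.*

*(c) Fix $d_1,d_2,m_2$. If $m_1$ is sufficiently close to $1$, then $\lambda I<\gamma$. Moreover, $\gamma_*/(\lambda I)\to\infty$ as $m_1\uparrow1$.*

Multiplying $d_1$ and $d_2$ by a common factor multiplies $\lambda I$, $\gamma$, $J(0)$ and $\gamma_*$ by that factor. Each part of Theorem 4 therefore gives a separation.

**Spectral clustering is generically suboptimal.** If $d_1/m_1\ne d_2/m_2$, there is an interval of densities on which exact recovery is possible but spectral clustering misses it.

**The oracle vote does not give the threshold.** In case (b), scale so that $\gamma<1<J(0)<\lambda I$. Then w.h.p. the oracle vote makes no errors, while spectral clustering makes $n^{1-\gamma+o(1)}$.

**The transition can be all or nothing.** In case (c), $r$ jumps from $1-1/k$ to exactly $0$ as $\lambda I$ crosses $1$. The density at the jump can exceed one sufficient for exact recovery by an arbitrarily large factor.

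For a concrete instance of Theorem 1, take $k=4$, $m_1=m_2=7/8$ and $d_1=2d_2$. These are the block number and parameter ratios of a simulation in the supplement of [1]. Then
$$
\lambda I=2d_2\big(\log\tfrac87-\tfrac18\big),\qquad \gamma_*=d_2(\sqrt2-1)^2/4 .
$$
For $24\le d_2\le58$, exact recovery is possible, yet spectral clustering on $N$ has limiting error $3/4$.

## 6 Conclusion

At logarithmic degree, the largest burst decides whether spectral clustering on the CHIP count matrix is consistent. When it is, a two-node large deviation gives its error exponent.

Our analysis leaves open consistency at $\lambda I=1$ and exact recovery at $\gamma=1$. It also does not cover unequal blocks, growing $k$, or the directed, row-normalized algorithm used in the experiments of [1]. It would be useful to find the corresponding thresholds for the regularized methods suggested there.

## Appendix A Proofs

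Positive constants $C,c$ may change between lines and depend only on the model unless stated otherwise. All $o(\cdot)$ terms are uniform over nodes. An unmarked norm is the Euclidean or operator norm.

Let $\Pi$ be the orthogonal projection onto block-constant vectors. A *contrast* is a block-constant vector orthogonal to $\mathbf 1$. Every block-constant unit vector has entries at most $\sqrt{k/n}$ in absolute value.

### A.1 Event Counts

**Lemma 1.** *Let $X$ be the count of a pair of type $\kappa$, and put $\pi=d_\kappa\ell/n$. Then:*

*(a) for any fixed $C$, $\mathbb P(X=x)\ge(1-o(1))\pi p_\kappa(x)$ uniformly over $1\le x\le C\ell$;*

*(b) $\sum_{x\ge1}e^{I_\kappa x}\,|\mathbb P(X=x)/\pi-p_\kappa(x)|\to0$.*

*Proof.* With probability $(1-o(1))\pi$, there is exactly one immigrant and it arrives before $T-\sqrt{\ell T}$. Given that its burst has size $x\le C\ell$, Markov's inequality shows that the $x-1$ delays sum to at most $\sqrt{\ell T}$ with probability $1-O(\sqrt{\ell/T})$. This proves (a).

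The count is at most the total size of the untruncated bursts, which is compound Poisson. Hence $\mathbb Ee^{I_\kappa X}\le\exp\{\pi(1/m_\kappa-1)\}$. Since $\mathbb P(X\ge1)\le\pi$,
$$
\mathbb E[e^{I_\kappa X};X\ge1]\le(1+o(1))\frac{\pi}{m_\kappa}=(1+o(1))\,\pi\sum_xp_\kappa(x)e^{I_\kappa x}.
$$
Together with the pointwise lower bound (a), Scheffé's argument gives (b). ∎

In particular, for any $x_n\to\infty$,
$$
\mathbb E[e^{I_\kappa X};X\ge1]\le C\ell/n,\qquad \mathbb E[e^{I_\kappa X};X>x_n]=o(\ell/n). \tag{4}
$$

**Votes.** Fix $v=v^{ab}$. For $|\theta|\le I_2$, put
$$
\Lambda_0(\theta)=\frac{d_2}{k}\big(G_2(\theta)+G_2(-\theta)-2\big),
$$
and let $J_0$ be its Legendre transform over this interval. For a node $j$, define
$$
J^{j}(s)=\begin{cases}J(s),&j\in V_a,\\ J(-s),&j\in V_b,\\ J_0(s),&\text{otherwise}.\end{cases} \tag{5}
$$
This convex function vanishes only at $\lambda v_j$.

Let $s=\ell^{-1}\sum_{l\notin R}N_{jl}v_l$ for a deterministic set $R$ of $o(n)$ nodes. By Lemma 1(b), $\ell^{-1}\log\mathbb Ee^{\theta\ell s}$ converges to $\Lambda(\theta)$, $\Lambda(-\theta)$ or $\Lambda_0(\theta)$ in the three cases, on the respective domains. The limit is the same if we replace $N$ by $L$, or condition on no summand being heavy. In each version, for fixed $t\ge0$, $s_0\in\mathbb R$ and $\eta>0$,
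$$
\mathbb P\big(J^j(s)\ge t\big)\le n^{-t+o(1)},\qquad \mathbb P\big(|s-s_0|<\eta\big)\ge n^{-J^j(s_0)-o(1)}. \tag{6}
$$
The first bound is Chernoff's inequality. The second is the usual exponential tilting bound. It applies to every $s_0$ because the derivative of the limiting function maps the interior of its domain onto $\mathbb R$.

### A.2 The Count Matrix

Let $\bar N$ be the block-constant matrix that agrees with $\mathbb EN$ off the diagonal. By Lemma 1, it multiplies contrasts by $\lambda_n\ell$, where $\lambda_n\to\lambda$. Its eigenvalue on $\mathbf 1$ lies in $[\lambda_n\ell,C\ell]$, and it vanishes on the kernel of $\Pi$.

Let $F$ keep the entries of $N$ exceeding $\ell^{1/4}$. Write $f_i$ for its row sums, and put $\Delta=\ell^{7/9}$.

**Lemma 2.** *The following hold w.h.p.*

*(a) Every row sum of $N$ is at most $C\ell$.*

*(b) $\|N-\bar N-F\|\le C\ell^{3/4}$.*

*(c) $\|(N-\bar N)g\|\le C\ell^{11/20}\sqrt n\,\|g\|_\infty$ for all $g\in\mathbb R^n$.*

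*(d) $\max_if_i\le\ell/I+\Delta$, and $S_0=\{i:f_i\ge\ell/I-\ell^{4/5}\}$ has at most $\exp(C\ell^{4/5})$ elements.*

*(e) $N$ has at least $k$ eigenvalues above $\ell/I-C\Delta$.*

*Proof.* By (4), $\mathbb E\exp(I\sum_jN_{ij})\le e^{C\ell}$, which gives (a).

For (b) and (c), we use [12, Corollary 3.12 and Remark 3.13]. If a symmetric $n\times n$ matrix $X$ has independent centered entries on and above the diagonal, with $|X_{ij}|\le\tau$ and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$, then
$$
\mathbb P(\|X\|\ge C\sigma+t)\le ne^{-ct^2/\tau^2}\qquad(t\ge0)
$$
with universal constants.

Take $\tau\in\{\ell^{1/4},\ell^{1/20}\}$, and let $N^{>\tau}$ keep the entries above $\tau$. Apply the inequality to the centered version of $N-N^{>\tau}$, with $\sigma^2=C\ell$. By (4), the entries of $N^{>\tau}$ have first and second moments at most $C(\ell/n)e^{-I\tau/2}$. So $\|\mathbb EN^{>\tau}\|=o(1)$, and w.h.p.
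$$
\|N-\bar N-N^{>\tau}\|\le C\tau\sqrt\ell .
$$
The choice $\tau=\ell^{1/4}$ gives (b). The same moment bounds give $\mathbb E\|N^{>\tau}\mathbf 1\|^2=o(n)$. Since $\|N^{>\tau}g\|\le\|g\|_\infty\|N^{>\tau}\mathbf 1\|$, the choice $\tau=\ell^{1/20}$ gives (c).

For (d), take $\theta=I-\ell^{-1/4}\log\ell$. By (4), $\mathbb Ee^{\theta F_{ij}}\le1+C/n$. Therefore
$$
\mathbb P(f_i\ge\ell/I+t)\le Cn^{-1}\exp\big(C\ell^{3/4}\log\ell-\theta t\big).
$$
Use a union bound with $t=\Delta$ and Markov's inequality with $t=-\ell^{4/5}$.

For (e), put $x=\lceil\ell/I-\Delta\rceil$ and consider pairs of a type with $I_\kappa=I$. By Lemma 1(a), the number with count $x$ is binomial with mean at least $cn\ell x^{-3/2}e^{-Ix}\to\infty$. Choose $k$ of them. By (d), every other count at their endpoints is at most $2\Delta$, so these pairs are disjoint. Apply the Courant–Fischer principle to the span of their vectors $e_i+e_j$. ∎

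### A.3 Proof of Theorem 1

Work on the event of Lemma 2. Every selected eigenvalue has absolute value at least $\ell/I-C\Delta$. Since $\lambda I<1$, it is at distance at least $c\ell$ from both $0$ and $\lambda_n\ell$.

Let $g\perp\mathbf 1$. The vectors $\Pi g$ and $g-\Pi g$ lie in the eigenspaces of $\bar N$ for $\lambda_n\ell$ and $0$. Their entries are bounded by $2\|g\|_\infty$. Applying Lemma 2(c) to each and projecting by $\hat P$ gives
$$
\|\hat Pg\|\le C\ell^{-9/20}\sqrt n\,\|g\|_\infty\qquad\text{for all }g\perp\mathbf 1. \tag{7}
$$

For a partition $\mathcal A$, let $\Pi_{\mathcal A}$ project onto the span of its cluster indicators. Its k-means cost is $k-\operatorname{tr}(\hat P\Pi_{\mathcal A})$. Fix $\varepsilon>0$, and suppose an optimal partition has two clusters of size at least $\varepsilon n$. We lower its cost by one merge and one split.

**The merge.** Merge those two clusters to obtain $\mathcal A'$. Then $\Pi_{\mathcal A}-\Pi_{\mathcal A'}=gg^\top$ for a unit vector $g\perp\mathbf 1$ with $\|g\|_\infty\le(\varepsilon n)^{-1/2}$. By (7), the cost rises by at most $C\varepsilon^{-1}\ell^{-9/10}$.

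**A localized direction.** The partition $\mathcal A'$ has at most $k-1$ clusters. So the range of $\hat P$ contains a unit vector $u$ with $\Pi_{\mathcal A'}u=0$. In particular, $u\perp\mathbf 1$, and $\Pi u$ is a contrast. Applying (7) to unit contrasts gives $\|\Pi u\|\le C\ell^{-9/20}$, so $\|\bar Nu\|\le C\ell^{11/20}$.

Lemma 2(b) now gives $\|Fu\|\ge\ell/I-C\Delta$. By Cauchy–Schwarz,
$$
\|Fu\|^2\le\sum_if_i\sum_jF_{ij}u_j^2\le(\ell/I+\Delta)\sum_jf_ju_j^2 .
$$
Consequently
$$
\ell/I-C\Delta\le\sum_jf_ju_j^2\le\ell/I+\Delta-\ell^{4/5}\sum_{j\notin S_0}u_j^2 .
$$
As $\Delta=o(\ell^{4/5})$, we obtain $\sum_{j\in S_0}u_j^2=1-o(1)$.

**The split.** For some cluster of $\mathcal A'$ and some sign, the entries of $u$ in $S_0$ with that cluster and sign have sum of squares at least $1/(4k)$. Order their absolute values as $z_1\ge z_2\ge\cdots$. Since
$$
\sum_jz_j^2\le(1+\log|S_0|)\max_j jz_j^2,
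$$
some $j$ satisfies $jz_j^2\ge c\ell^{-4/5}$.

Split the corresponding $j$ nodes off as a new cluster, obtaining $\mathcal A''$. They form a proper subset of their cluster because $u$ sums to zero on it. The difference $\Pi_{\mathcal A''}-\Pi_{\mathcal A'}$ is a projection, so the cost falls by at least
$$
u^\top(\Pi_{\mathcal A''}-\Pi_{\mathcal A'})u=\|\Pi_{\mathcal A''}u\|^2\ge jz_j^2\ge c\ell^{-4/5}.
$$
For large $n$ this exceeds the cost of the merge, a contradiction.

Thus all clusters but one have fewer than $\varepsilon n$ nodes, and $r\ge1-1/k-k\varepsilon$. Averaging over label permutations shows that $r\le1-1/k$ always. ∎

### A.4 Proof of Theorem 2

Let $D_i=\mathrm{Id}-e_ie_i^\top$ and $N^{(i)}=D_iND_i$. Let $\hat P^{(i)}$ project onto the leading $k$ eigenvectors of $N^{(i)}$. It is independent of row $i$ of $N$. Deterministic estimates below are made on the event of Lemma 2.

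**Spectral gap.** The matrix $E=N-\bar N$ satisfies
$$
\|E\|\le(1+o(1))\ell/I,\qquad \|E\Pi\|=o(\ell).
$$
So does each $N^{(i)}-\bar N$, which differs from $D_iED_i$ by $O(\ell/\sqrt n)$ in norm. For the second bound, apply Lemma 2(c) to $D_ig$ with $g$ block-constant.

Thus $N$ is within $o(\ell)$ of $\bar N+(\mathrm{Id}-\Pi)E(\mathrm{Id}-\Pi)$, and similarly for $N^{(i)}$. By Weyl's inequality, each of these matrices has $k$ eigenvalues at least $(\lambda-o(1))\ell$. The rest have absolute value at most $(1+o(1))\ell/I$. Since $\lambda>1/I$, the Davis–Kahan theorem gives
$$
\|\hat P-\Pi\|_F=o(1),\qquad\max_i\|\hat P^{(i)}-\Pi\|_F=o(1). \tag{8}
$$

Put $M=\sqrt n\max_i\|\hat Pe_i\|$. We have $N-N^{(i)}=e_ie_i^\top N+Ne_ie_i^\top$ and $\|N\|\le C\ell$, and $N$ commutes with $\hat P$. Hence $\|(N-N^{(i)})\hat P\|_F\le C\ell\|\hat Pe_i\|$. The residual form of Davis–Kahan yields
$$
\sqrt n\,\|\hat P-\hat P^{(i)}\|_F\le CM. \tag{9}
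$$

**Two row estimates.** Let $q$ and $q^{(i)}$ be nonnegative vectors, with $q^{(i)}$ a function of $N^{(i)}$. For a level $t>0$, set
$$
B_i=\{j\ne i:q^{(i)}_j>t\},\qquad W_i=\sum_jN_{ij}\,\mathbf 1\{j\in B_i\text{ or }N_{ij}>\ell^{1/4}\}.
$$
For any $\tau>0$, Lemma 2(a) and Cauchy–Schwarz give
$$
\sum_{j\notin B_i,\ N_{ij}\le\tau}N_{ij}q_j\le Ct\ell+C\sqrt{\tau\ell}\,\|q-q^{(i)}\|. \tag{10}
$$
Let $\eta_n\to0$ be deterministic. By (4), $\mathbb E[e^{IW_i}\mid N^{(i)}]\le e^{o(\ell)}$ whenever $|B_i|\le\eta_nn$. So, for fixed $u>0$,
$$
\mathbb P\big(W_i>u\ell,\ |B_i|\le\eta_nn\big)\le n^{-Iu+o(1)}. \tag{11}
$$
In both uses of (11) below, (8) supplies the required bound on $|B_i|$.

**Step 1: the rows are bounded.** Take $q_j=\sqrt n\|\hat Pe_j\|$, $q_j^{(i)}=\sqrt n\|\hat P^{(i)}e_j\|$ and $t=\sqrt k+1$. Fix $u\in(1/I,\lambda)$. By (11) and a union bound, w.h.p. $W_i\le u\ell$ for all $i$.

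At a node $i$ with $q_i=M$, use (9) and (10) with $\tau=\ell^{1/4}$:
$$
(\lambda-o(1))\ell M\le\sqrt n\,\|\hat PNe_i\|\le\sum_jN_{ij}q_j\le u\ell M+C\ell+C\ell^{5/8}M .
$$
Therefore $M\le C$ w.h.p.

Write $\hat v=\hat Pv$. Then $\|\hat v\|_\infty\le C$. Also $N\hat v-\lambda\ell\hat v=\hat P(Nv-\lambda\ell v)$, and $\|Nv-\lambda\ell v\|=o(\ell\sqrt n)$. The bound on $M$ gives
$$
\|N\hat v-\lambda\ell\hat v\|_\infty=o(\ell). \tag{12}
$$

**Step 2: few coordinates are atypical.** From now on take $q_j=|\hat v_j-v_j|$ and $q_j^{(i)}=|(\hat P^{(i)}v)_j-v_j|$. By (9), $\|q-q^{(i)}\|\le C$. With $t=\varepsilon$, (10) and (12) give
$$
\lambda\ell q_i\le CW_i+C\varepsilon\ell+|(Nv)_i-\lambda\ell v_i|+o(\ell).
$$
So $q_i\le C\varepsilon$ unless $W_i>\varepsilon\ell$ or $|(Nv)_i-\lambda\ell v_i|>\varepsilon\ell$. By (11) and (6), on the event (8) the expected fraction of such nodes is at most a negative power of $n$.

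Apply Markov's inequality and rescale $\varepsilon$. For each $\varepsilon>0$, we obtain $c_\varepsilon\in(0,1/2)$ such that w.h.p.
$$
\#\{j:q_j>\varepsilon\}\le n^{1-2c_\varepsilon}.
$$

**Step 3: light counts transmit little error.** Take $t=2\varepsilon$. By Step 2, w.h.p. every $i$ satisfies
$$
|B_i|\le n^{1-2c_\varepsilon}+C/\varepsilon^2\le n^{1-c_\varepsilon}.
$$
Given such a set $B_i$, the probability that $i$ has nonzero counts with at least $K$ of its members is at most $(C\ell n^{-c_\varepsilon})^K$. For a fixed integer $K>1/c_\varepsilon$, this is $o(1/n)$.

Using (10) with $\tau=\delta\ell$, we find that w.h.p.
$$
\|L(\hat v-v)\|_\infty\le C\big(K\delta+\varepsilon+\sqrt\delta\big)\ell .
$$
For small $\delta$, (12) then gives $\|(\lambda\ell\,\mathrm{Id}-H)\hat v-Lv\|_\infty\le C\varepsilon\ell$.

By Lemma 2(d), the row sums of $H$ are at most $(1+o(1))\ell/I$. The Neumann series shows that $(\lambda\ell\,\mathrm{Id}-H)^{-1}$ is nonnegative with row sums at most $C/\ell$. Multiplying by this inverse and rescaling $\varepsilon$ completes the proof. ∎

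### A.5 Proof of Theorem 3

We need a deterministic lemma that reduces any configuration of heavy pairs to two nodes. Fix $a\neq b$. Let $h$ be a symmetric nonnegative matrix with zero diagonal, indexed by a node set $S$, and let $s\in\mathbb R^S$. Using (5), define the cost
$$
\Phi(h,s)=\sum_{\{j,l\}\subset S}I_{\kappa(j,l)}h_{jl}+\sum_{j\in S}J^j(s_j),
$$
where $\kappa(j,l)$ is the type of the pair.

**Lemma 3.** *Suppose the row sums of $h$ are less than $\lambda$, and let $\xi=(\lambda\,\mathrm{Id}-h)^{-1}s$. If $\xi_i\le0$ for some $i\in S\cap V_a$, then $\Phi(h,s)\ge\min(\gamma,\lambda I)$.*

Its proof follows in Section A.6.

**Reduction to signs.** The k-means problem is equivalent to clustering the points $\psi_i=\sqrt n\,\hat Pe_i$. These have norm at most $M\le C$. Their population counterparts $\zeta_a=(k/\sqrt n)\mathbf 1_{V_a}$ are orthogonal and have equal norm $\sqrt k$.

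By (8), the true partition has cost $o(n)$, so the optimal one does too. Each $\zeta_a$ is therefore within $o(1)$ of an estimated centroid, which we label $\hat\zeta_a$. Uniformly in $i$,
$$
\|\psi_i-\hat\zeta_b\|^2-\|\psi_i-\hat\zeta_a\|^2=2k(\hat Pv^{ab})_i+o(1). \tag{13}
$$
An optimal partition assigns each point to a nearest centroid. By (8) and (13), this labeling makes $o(n)$ errors. Hence $r\to0$, and this labeling attains the minimum defining $r$.

Set $h=H/\ell$, $s=Lv/\ell$ and $\xi=(\lambda\,\mathrm{Id}-h)^{-1}s$. By Theorem 2 and (13), the following holds w.h.p. for any $\varepsilon>0$ and small enough $\delta$. A node $i\in V_a$ is labeled correctly if $\xi_i>\varepsilon$ for every $b\ne a$, and incorrectly if $\xi_i<-\varepsilon$ for some $b$.

**Upper bound.** By (4), a pair is heavy with probability at most $n^{-1-I\delta+o(1)}$. For fixed $j\ge2$, the expected number of trees of heavy pairs on $j$ nodes is at most $n^{1-(j-1)I\delta+o(1)}$. Requiring one further nonzero count among those nodes multiplies this by $O(\ell/n)$.

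So w.h.p. the components of the heavy graph are trees of size at most a constant $K(\delta)$, with no other nonzero counts inside them. We count isolated nodes as components. The vector $\xi$ can be computed separately on each component.

Suppose a component contains $i\in V_a$ with $\xi_i\le\varepsilon$. Lowering $s_i$ by $\lambda\varepsilon$ makes $\xi_i\le0$, because the diagonal entries of $(\lambda\,\mathrm{Id}-h)^{-1}$ are at least $1/\lambda$. As $J$ is Lipschitz, Lemma 3 shows that this component has cost at least
$$
t_0=\min(\gamma,\lambda I)-C\varepsilon .
$$

Fix a set $S$ of at most $K(\delta)$ nodes and a tree on it. The counts on its edges and the votes $s_j=\ell^{-1}\sum_{l\notin S}L_{jl}v_l$, for $j\in S$, are mutually independent. Each vote satisfies the first bound in (6). By (4), each tree edge $e$ satisfies
$$
\mathbb P\big(e\text{ is heavy},\ I_{\kappa(e)}h_e\ge t\big)\le n^{-1-t+o(1)}\qquad(t\ge0).
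$$
The event $\Phi\ge t_0$ is covered by finitely many events that impose nonnegative lower bounds on the individual terms of $\Phi$, with these bounds summing to at least $t_0-\varepsilon$. Thus the tree is heavy and has cost at least $t_0$ with probability at most
$$
n^{-(|S|-1)-t_0+\varepsilon+o(1)}.
$$

Sum over sets, trees and pairs $(a,b)$. The expected number of nodes in such trees is at most $n^{1-t_0+\varepsilon+o(1)}$. Since $\lambda I>1$ and $\varepsilon$ is arbitrary, Markov's inequality proves (a) and the upper bound in (b).

**Lower bound.** Suppose $\gamma+3\varepsilon<1$. By continuity, choose $w>0$, $y\ge0$ and $\eta>0$ with
$$
t_1:=J(wy-3\eta)+I_2w+J(\lambda y)<\gamma+\varepsilon .
$$
Then $w<1/I_2<\lambda$. Take $\delta<w$ small enough that w.h.p. $\xi_i<-\eta/(2\lambda)$ implies an error at $i\in V_a$.

Fix subsets $U_a\subset V_a$ and $U_b\subset V_b$, each of size $\lceil n^{1-\varepsilon}\rceil$, and let $U=U_a\cup U_b$. For $j\in U$, put $s'_j=\ell^{-1}\sum_{l\notin U}N_{jl}v_l$. Among nodes with no heavy pair leading outside $U$, call

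- $i\in U_a$ *weak* if $|s'_i-(wy-3\eta)|<\eta$;
- $j\in U_b$ *strong* if $|s'_j+\lambda y|<\eta$.

These events are independent across nodes, and a given node has no heavy pair with probability $1-o(1)$. By (6) and binomial concentration, w.h.p. there are at least $n^{1-\varepsilon-J(wy-3\eta)-o(1)}$ weak nodes and $n^{1-\varepsilon-J(\lambda y)-o(1)}$ strong nodes. Both exponents are positive.

Condition on all counts between $U$ and its complement. By Lemma 1(a), the number of weak–strong pairs with count $\lceil w\ell\rceil$ is binomial with mean at least $n^{1-2\varepsilon-t_1-o(1)}\to\infty$.

Given such a pair, the probability that either endpoint has another nonzero count inside $U$ is $O(\ell n^{-\varepsilon})$. Discard the pairs for which this happens. By Markov's inequality, w.h.p. at least $n^{1-\gamma-3\varepsilon}$ pairs remain.

Each remaining pair $\{i,j\}$ is a whole component of the heavy graph, with $s_i=s_i'$, $s_j=s_j'$ and $h_{ij}=w+o(1)$. Moreover,
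$$
\lambda s_i+ws_j<\lambda(wy-2\eta)+w(-\lambda y+\eta)<-\lambda\eta .
$$
It follows that
$$
\xi_i=\frac{\lambda s_i+h_{ij}s_j}{\lambda^2-h_{ij}^2}<-\frac{\eta}{2\lambda}
$$
for large $n$. These pairs are disjoint and each contains a mislabeled node, so $r\ge n^{-\gamma-3\varepsilon}$ w.h.p. ∎

### A.6 Proof of Lemma 3

We first record two inequalities. The slope of $J$ is at least $-I_2$, so $J(wy)+I_2wy\ge J(0)$. Hence
$$
J(wy)+I_2w\ge\frac{J(0)}{\max(1,y)}\qquad(w,y\ge0). \tag{14}
$$

Next put $g(\theta)=(d_2/k)\sum_xp_2(x)(e^{\theta x}-1-\theta x)$. For $0\le\theta\le I_2$, we have $-\Lambda(-\theta)\le\lambda\theta-g(\theta)$. Comparing power series gives $\Lambda_0(\theta/2)\le g(\theta)/2$. Since $\lambda>0$, we also have $J(0)=\max_{0\le\theta\le I_2}\{-\Lambda(-\theta)\}$. Together these yield
$$
J_0(\lambda)\ge J(0)/2. \tag{15}
$$

Now move along the path $(th,\ \lambda v+t(s-\lambda v))$ for $0\le t\le1$. The cost is nondecreasing by convexity. The solution $\xi$ is continuous and equals $v$ at $t=0$. By stopping at a suitable $t$, we may assume that $\xi\ge0$ on $S\cap V_a$, with $\xi_i=0$ at some node $i$ of this set.

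If $s_i\le0$, then $\Phi\ge J(0)\ge\gamma$, where the last step takes $(w,y)=(0,1)$ in (3). So assume $s_i>0$.

Put $y=\max_l(-\xi_l)$ and $w=\sum_{l\notin V_a}h_{il}$. Row $i$ of $\lambda\xi=s+h\xi$ gives $s_i\le wy$. Thus $y>0$, and it is attained at a node $j\notin V_a$. With $\omega=\sum_{l\notin V_a}h_{jl}<\lambda$, row $j$ gives $-s_j\ge(\lambda-\omega)y$.

Define
$$
\rho=1-\omega/\lambda\in(0,1],\qquad y'=-s_j/\lambda\ge\rho y,\qquad w'=s_i/y'\le w/\rho .
$$
The pairs counted in $w$ have type 2 and are distinct from those counted in $\omega$. Therefore
$$
\begin{aligned}
\Phi&\ge J(s_i)+I_2w+J^j(s_j)+I\omega\\
&\ge\rho\big[J(w'y')+I_2w'+J^j(-\lambda y')\big]+(1-\rho)\lambda I .
\end{aligned}
$$
It remains to show that the bracket is at least $\gamma$.

- If $j\in V_b$, this is the definition (3).
- If $j$ lies in a third block and $y'\le1$, it follows from (14).
- If $j$ lies in a third block and $y'>1$, then evenness and convexity give $J_0(-\lambda y')\ge y'J_0(\lambda)$. By (14) and (15), the bracket is at least $J(0)(1/y'+y'/2)\ge J(0)\ge\gamma$. ∎

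### A.7 Proof of Theorem 4

**(a)** Taking $(w,y)=(0,1)$ gives $\gamma\le J(0)$. By the arithmetic–geometric mean inequality,
$$
J(0)=\max_{0\le\theta\le I_2}\frac1k\sum_x\Big[d_1p_1(x)(1-e^{-\theta x})+d_2p_2(x)(1-e^{\theta x})\Big]\le\gamma_* .
$$
Equality holds exactly when some admissible $\theta$ satisfies
$$
e^{2\theta x}=\frac{d_1p_1(x)}{d_2p_2(x)}=\frac{d_1m_2}{d_2m_1}\,e^{(I_2-I_1)x}\qquad\text{for all }x\ge1 .
$$
This forces $d_1/m_1=d_2/m_2$. Conversely, that identity and $\lambda>0$ imply $m_1>m_2$. Then $\theta=(I_2-I_1)/2$ is admissible and gives equality.

**(b)** By scaling, take $d_1=k$, and write $G=G_1=G_2$. As $d_2\downarrow0$, we have $\lambda\to\bar\lambda=G'(0)$ and $\Lambda\to G-1$ uniformly on $[-I,I]$. So $J$ converges uniformly to
$$
\bar J(s)=\max_{|\theta|\le I}\{\theta s-G(\theta)+1\}.
$$
Strict convexity of $G$ gives $\bar J(0)=1-G(-I)<\bar\lambda I$.

For $y>1$, choose $w=G'(-I/y)/y$. The limiting objective in (3) is then
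$$
1-G(-I/y)+\bar J(\bar\lambda y).
$$
As $y\downarrow1$, the last term is $O((y-1)^2)$. The other terms equal $\bar J(0)-IG'(-I)(y-1)+O((y-1)^2)$. So some fixed pair $(w,y)$ gives a value strictly below $\bar J(0)$. Both strict inequalities persist for small $d_2>0$.

**(c)** As $m_1\uparrow1$, eventually $I=I_1\sim(1-m_1)^2/2$, and
$$
\lambda I\sim\frac{d_1(1-m_1)}{2k}\to0 .
$$
The burst size is stochastically increasing in $m_1$, so the formula in (a) shows that $J(0)$ is nondecreasing in $m_1$. Thus $J(0)$ stays bounded away from zero, and $\gamma_*/(\lambda I)\to\infty$.

For $y\le4$, (14) bounds the objective in (3) below by $J(0)/4$. For $y\ge4$, we use $\Lambda(I_1)\le(d_1/k)(1/m_1-1)\sim2\lambda I$ to obtain
$$
J(\lambda y)\ge4\lambda I-\Lambda(I_1)\ge(2-o(1))\lambda I .
$$
Hence $\gamma>\lambda I$ for $m_1$ sufficiently close to $1$. ∎
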